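# Counting Misses: A Short Regret Analysis of Bayes UCB-I on a Linear Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kronzilber (2017) models an attacker who spends each of $n$ turns either sampling a computer he holds or trying, with success probability $s$, to infect the next computer in a chain. We give a short, self-contained proof of the square-root law for this model. Assume Bernoulli rewards with independent uniform means, at least $n$ computers, and no detection. Then Kronzilber's Bayes UCB-I algorithm, run to depth $K\le n$, has regret at most $(K-1)/s+9K+21n/K$. This proves the $O(\sqrt{n\log n})$ rate stated in the thesis, and a better choice of $K$ removes the logarithm. When $sn\ge1$, an optimal attacker infects on the order of $\sqrt{sn}$ computers on average, whether or not he knows their values.

When failed attacks are detected with probability $d$, we prove the critical value $d=s/(1-s)$ for attackers whose decisions to expand ignore the computers' values. This restriction is needed: the claim is false for an attacker who knows the values.

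## Executive Summary

The proof counts *misses*, that is, samples with reward zero. Bayes-UCB samples the computer whose miss probability has the smallest lower posterior quantile. After $K$ turns, that quantile stays below a random level with mean at most $2/K$. A computer can have so small a quantile only if it has few misses per sample. Adding over the computers gives the bound of the thesis. One more observation, that few computers ever reach a third miss, removes the logarithm.

# CHAPTER 1: Introduction

This chapter describes the result we prove and what is new in the proof.

## 1.1 Background and Motivation

Kronzilber [1] studies a multi-armed bandit whose arms lie along a chain and must be acquired in order. The thesis has no numbered main theorem. Its central result, announced in its abstract and derived in its Sections 3.3–3.4, has two parts:

- Without detection, the best depth is about $\sqrt n$. Infecting $\sqrt{n/\log n}$ computers and then running Bayes-UCB gives regret $O(\sqrt{n\log n})$.
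- Expansion should stop once the detection probability reaches $s/(1-s)$.

The derivation relies on an asymptotic theorem for Bayes-UCB and on several approximations. We replace it with an elementary argument.

## 1.2 Model and Approach

We keep the model and the sampling rule of [1]: a chain of at least $n$ computers, Bernoulli rewards, and a uniform prior. The usual analysis bounds the number of samples of each arm in terms of its gap to the best arm, and then integrates over the gaps. We bound the number of misses directly, so gaps never appear.

## 1.3 Novelty

The new part is Section 3.3. It uses no earlier regret theorem, no divergence estimates, and no distributions of gaps. We know of no earlier complete proof of the stated rate for this algorithm, and of no logarithm-free bound for Bayes-UCB with this many arms. The order $\sqrt n$ is classical for other sampling rules, as Chapter 2 explains.

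## 1.4 Research Questions

- What is the regret of Bayes UCB-I at a given depth?
- Which depth is best, and how much is gained by knowing the computers' values?
- For which attackers is $s/(1-s)$ the critical detection probability?

# CHAPTER 2: Background and Literature Review

This chapter credits the closest work. None of its results is used in our proofs.

## 2.1 Literature Review for Multi-armed Bandits

Kaufmann, Cappé and Garivier [2] introduce Bayes-UCB and prove its asymptotic optimality on a fixed Bernoulli instance. This is the theorem on which [1] builds.

Berry, Chen, Zame, Heath and Shepp [3] consider infinitely many Bernoulli arms with a uniform prior. They count zero rewards, as we do, and show that rules based on success runs lose about $2\sqrt n$. If the sampling rule may be changed, their short calculation already gives the order $\sqrt n$. It says nothing about Bayes-UCB.

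Bonald and Proutière [4] and Chan and Hu [5] attain the optimal $\sqrt{2n}$ with rules built to reject poor arms quickly. Our separate treatment of a computer's first few misses reflects the same idea.

Wang, Audibert and Munos [6] select arms in advance and run a variance-based UCB rule. For the uniform prior they obtain $O(\sqrt n\log n)$. Their analysis is the model for [1].

Bayati, Hamidi, Johari and Khosravi [7] analyze UCB and greedy rules on $K$ arms, using Lundberg's inequality for the latter. Overman and Bayati [8] extend the greedy analysis to softmax sampling. These bounds carry logarithmic factors. We borrow from this work the idea that, among many arms, some arm looks good at all times.

Russo and Van Roy [9] use the correctness of the posterior to turn confidence bounds into Bayesian regret bounds. Our Proposition 3.3.1 combines this viewpoint with the first-passage argument behind Ville's inequality [10]. Our lower bound is the standard trade-off between searching and settling, found for example in [6] and [11].

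## 2.2 Literature Review for Cyber Models

The model, the algorithm, and the one-step comparison in Section 3.4 are due to Kronzilber [1]. Huang [12] presents the same linear model in a talk, of which we have seen only the problem description.

# CHAPTER 3: Problem Formulation and Methodology

Section 3.1 states the theorem. Section 3.2 gives a lower bound, Section 3.3 analyzes Bayes UCB-I, and Section 3.4 treats detection. Logarithms are natural.

## 3.1 Background

There are $n$ turns and $M\ge n$ computers in a chain. The attacker starts with computer 1. The mean rewards $\mu_i$ are independent and uniform on $(0,1)$, and so are the miss probabilities $q_i=1-\mu_i$. Each turn is used in one of two ways.

- **Sample** an infected computer $i$, earning 1 with probability $\mu_i$ and 0 otherwise.
- **Attack** the next computer, earning nothing. The attack succeeds with probability $s\in(0,1]$, independently of everything else. A failed attack is detected with probability $d$. Detection removes the right-most infected computer and ends all expansion.

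We draw in advance, for each computer, the infinite sequence of results that its samples will return. Different computers have independent sequences. No attacker sees sample results or attack outcomes ahead of time.

We consider three kinds of attacker.

- A *perfect* attacker knows every $\mu_i$.
- A *learning* attacker knows only what he has observed.
- A *blind* attacker decides when to attack using only the outcomes of earlier attacks. When he samples, he is given the best computer he holds. This describes the averaged calculation in [1, Section 3.4].

The *loss* $L$ is the expected number of turns without reward. The regret of [1] is measured against the best of $n$ computers, so
$$E[R_n]=L-\frac n{n+1}.$$
The *optimality gap* is the relative shortfall in expected reward from the best perfect attacker. That attacker earns at least $n/2$, by staying at home, and at most $n$. Hence
$$\mathrm{Gap}\le 2L/n.\tag{3.1}$$

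**Bayes UCB-I with depth $K$**

1. Attack until $K$ computers are infected or time runs out.
2. In sampling turn $t=1,2,\dots$, give each infected computer an *index*: the $1/t$ quantile of its posterior for $q_i$, which is $\mathrm{Beta}(1+\text{misses},\,1+\text{rewards})$. Sample a computer with the smallest index.

Step 2 is the rule of [1], which maximizes the $1-1/t$ quantile of $\mu_i$. We use only that the quantile level lies in $[1/n,1/t]$, so the clock may also start at the first attack.

**Theorem 3.1.1** *In the model above, the following hold.*

**(a)** *If $d=0$ and $1\le K\le n$, then Bayes UCB-I with depth $K$ satisfies*
$$E[R_n]\le L\le\frac{K-1}{s}+9K+\frac{21n}{K}.$$

**(b)** *If $d=0$ and $\log n\ge2/s$, then the depth $K=\lceil\sqrt{n/\log n}\,\rceil$ gives*
$$E[R_n]\le31\sqrt{n\log n},\qquad \mathrm{Gap}\le62\sqrt{s\log^3 n/n}.$$

**(c)** *If $d=0$ and $sn\ge1$, then every attacker has $L\ge\frac1{64}\sqrt{n/s}$, while the depth $K=\lceil\sqrt{sn}\,\rceil$ gives*
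$$L\le40\sqrt{n/s},\qquad \mathrm{Gap}\le80/\sqrt{sn}.$$
*The best perfect attacker, the best learning attacker, and Bayes UCB-I at its best depth each end with between $\sqrt{sn}/1280$ and $41\sqrt{sn}$ infected computers on average.*

**(d)** *For a blind attacker, never attacking is optimal for every horizon and every starting depth if and only if $d(1-s)\ge s$.*

## 3.2 Perfect Attacker

The following bound applies to every attacker, including the perfect one.

**Proposition 3.2.1** *Let $d=0$. If an attacker ends with $D$ infected computers and $m=E[D]$, then*
$$L\ge\max\left\{\frac{m-1}{s},\ \frac n{32m}\right\}.$$

**Proof** Each attack succeeds with probability $s$ whatever has happened before. The expected number of attacks is therefore $(m-1)/s$, and none earns a reward.

In every turn, the conditional probability of earning nothing is at least the smallest $q_i$ held at that time. Hence $L\ge nE[\min_{i\le D}q_i]$. By Markov's inequality, $P(D>4m)\le1/4$. By a union bound, the probability that $q_i\le1/(16m)$ for some $i\le4m$ is at most $1/4$. So $\min_{i\le D}q_i>1/(16m)$ with probability at least $1/2$. ∎

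## 3.3 Uniform Prior Scenario

In this section $d=0$.

### 3.3.1 The Smallest Index

Fix $K\ge2$. For each $N\ge0$, take the $1/K$ quantile of the posterior of $q_k$ given the first $N$ results of computer $k$. Let $X_k$ be the supremum of these quantiles over $N$. The variables $X_1,\dots,X_K$ are independent and identically distributed. Put
$$X=\min_{k\le K}X_k,\qquad Y_i=\min_{k\le K,\ k\ne i}X_k .$$
After sampling turn $K$, the quantile level is below $1/K$. From then on, the index of the sampled computer is at most $X$.

**Proposition 3.3.1** $E[X]\le E[Y_i]\le2/K$.

**Proof** Fix $x\in(0,1)$. If $X_k>x$, then for some $N$ the posterior probability of $\{q_k\le x\}$ is below $1/K$. Let $A_N$ be the event that $N$ is the first such number. This event is determined by the first $N$ results, so
$$P(q_k\le x,\ A_N)\le P(A_N)/K.$$
Summing over $N$ gives $P(q_k\le x,\ X_k>x)\le1/K$. Thus $P(X_k>x)\le1-x+1/K$, and
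$$E[Y_i]=\int_0^1P(X_1>x)^{K-1}dx\le\frac1K+\int_{1/K}^1\Big(1-x+\frac1K\Big)^{K-1}dx\le\frac2K.$$
Finally, $X\le Y_i$. ∎

### 3.3.2 Counting Misses

Let $\tau_{ij}$ be the position of the $j$th miss in the sequence of computer $i$. Call a miss *late* if the algorithm encounters it after sampling turn $K$.

**Proposition 3.3.2** *If the $j$th miss of computer $i$ is late, then*
$$j\le e\,n^{1/j}\,X\,\tau_{ij}.\tag{3.2}$$

**Proof** Write $\tau=\tau_{ij}$. Just before this miss, the posterior density of $q_i$ is
$$j\binom\tau j u^{j-1}(1-u)^{\tau-j}\le j\binom\tau j u^{j-1}.$$
The index of computer $i$ is at most $X$, so this posterior gives mass at least $1/n$ to $[0,X]$. Hence
$$\frac1n\le\binom\tau jX^j\le\Big(\frac{e\tau X}{j}\Big)^j.$$
Take $j$th roots. ∎

**Proposition 3.3.3** *On $K$ computers and in at most $n$ turns, Step 2 of the algorithm has at most $9K+21n/K$ misses in expectation.*

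**Proof** The case $K=1$ is trivial, so let $K\ge2$. Every miss belongs to one of three groups.

*Misses that are not late, or have $j\le2$.* There are at most $K+2K=3K$ of these.

*Late misses with $j>\log n$.* Here $n^{1/j}<e$. If computer $i$ is sampled $N_i$ times in all, then (3.2) gives $j\le e^2XN_i$. So computer $i$ has at most $e^2XN_i$ such misses. Since $\sum_iN_i\le n$, their expected total is at most
$$e^2nE[X]\le15n/K.$$

*Late misses with $3\le j\le\log n$.* The number of misses among the first $r$ results of a computer is uniform on $\{0,\dots,r\}$, because
$$\int_0^1\binom rf u^f(1-u)^{r-f}du=\frac1{r+1}.$$
Thus $P(\tau_{ij}\ge r+1)\le j/(r+1)$ for every integer $r\ge0$, and so $P(\tau_{ij}\ge y)\le j/y$ for every real $y>0$.

By (3.2), the $j$th miss of computer $i$ can be late only if $\tau_{ij}\ge j/(e\,n^{1/3}Y_i)$. Since $Y_i$ is independent of $\tau_{ij}$, this has probability at most
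$$e\,n^{1/3}E[Y_i]\le2e\,n^{1/3}/K.$$
Sum over $i$ and $j$, and use $\log n\le(6/e)n^{1/6}$. The expected size of this group is at most
$$2e\,n^{1/3}\log n\le12\sqrt n\le6K+6n/K.$$

Adding the three groups proves the claim. ∎

The third group is needed only to remove the logarithm. It trivially contains at most $K\log n$ misses, which already gives the rate stated in [1].

### 3.3.3 Performance Analysis

**Proof of Theorem 3.1.1(a)** Step 1 uses at most $(K-1)/s$ turns in expectation. Its outcomes are independent of the sample results, so Proposition 3.3.3 applies to the remaining turns. ∎

**Proof of Theorem 3.1.1(b)** We have $1/s\le\frac12\log n$, $\log n\ge2$ and $K\le2\sqrt{n/\log n}$. The three terms in (a) are therefore at most $\frac12$, $9$ and $21$ times $\sqrt{n\log n}$. The gap bound follows from (3.1) and $s\log^2n\ge1$. ∎

**Proof of Theorem 3.1.1(c)** Apply Proposition 3.2.1. If $m\le2\sqrt{sn}$, its second term is at least $\frac1{64}\sqrt{n/s}$. Otherwise $m-1\ge\sqrt{sn}$, and its first term is at least $\sqrt{n/s}$.

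For $K=\lceil\sqrt{sn}\,\rceil\le2\sqrt{sn}$, the three terms in (a) are at most $1$, $18$ and $21$ times $\sqrt{n/s}$. The gap bound follows from (3.1).

Each of the three optimal attackers does at least as well as this policy, so each has $L\le40\sqrt{n/s}$. Proposition 3.2.1 then gives
$$\sqrt{sn}/1280\le m\le1+40\sqrt{sn}\le41\sqrt{sn}.\qquad∎$$

## 3.4 Model with Detection of Attacks

**Proof of Theorem 3.1.1(d)** Let $h(K)=K/(K+1)$ for $K\ge0$. This is the expected value of the best of $K$ computers, and is zero if none is held. Let $K_t$ be the number held at the start of turn $t$. A blind attacker's moves are independent of the $\mu_i$, so his expected reward in turn $t$ is at most $E[h(K_t)]$.

An attack from depth $K\ge1$ changes $h$, in expectation, by
$$\Delta(K)=\frac{s}{(K+1)(K+2)}-\frac{d(1-s)}{K(K+1)}.$$

If $d(1-s)\ge s$, then $\Delta(K)<0$ for every $K$. Hence $E[h(K_t)]$ never increases, and the total expected reward is at most $nh(K_1)$. Never attacking earns exactly this amount.

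If $d(1-s)<s$, then $\Delta(K)>0$ for large $K$. From such a depth, one attack followed by sampling earns $(n-1)(h(K)+\Delta(K))$. This exceeds $nh(K)$ for large $n$. ∎

Staying at the home computer requires no learning. So when $d(1-s)\ge s$, it also does at least as well as any policy that expands blindly from home and then learns, including Bayes UCB-I.

# CHAPTER 4: Analysis and Results

This chapter compares Theorem 3.1.1 with the statements and the argument in [1].

## 4.1 Model without Detection

Part (b) is the content of [1, Eqs. (3.13), (3.14), (3.20)], under the same condition $\log n\ge2/s$. Part (c) contains the perfect-attacker rates [1, Eqs. (3.18), (3.19)], with matching lower bounds. The pseudo-code in [1] selects its depth by comparing two approximate regret formulas. Proposition 3.3.3 holds for every $K$, so it covers whichever depth that comparison returns.

The original argument starts from the theorem of [2], applies Pinsker's inequality, integrates over order statistics, and then discards a factor $\log K$. Completing it would take further work. The remainder term in [2] depends on the instance, while here $K$ grows with $n$. Also, the expected reciprocal of the gap between the two best computers is infinite. Neither difficulty arises when misses are counted.

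The depth $\sqrt{n/\log n}$ in [1] minimizes an approximate upper bound. For fixed $s$, Proposition 3.2.1 shows that the loss at that depth really is of order $\sqrt{n\log n}$. Part (c) shows that the same algorithm does better by going deeper.

**Conclusion:** With a uniform prior, no detection, $M\ge n$ and $sn\ge1$, the best depth is of order $\sqrt{sn}$ for learning and perfect attackers alike.

## 4.2 Model with Detection

The thesis attributes the threshold $s/(1-s)$ to the perfect attacker, but derives it from a regret already averaged over the $\mu_i$. Part (d) proves the averaged statement. The literal statement is false.

To see this, let $n\ge2$ and $\mu_1<s\mu_2/2$, an event of probability $s/4$. Staying earns $n\mu_1$. One attack followed by sampling earns at least $s(n-1)\mu_2$, which is larger for every $d$.

The square-root depth in [1, Eq. (3.22)] also fails when $d(1-s)>0$ is fixed. At most one detection can occur, so the expected number of attacks is at most $1/(d(1-s))$ for every horizon.

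**Conclusion:** The critical value $s/(1-s)$ is exact for blind expansion, in the sense of part (d). It does not apply to an attacker who knows the values.

# CHAPTER 5: Conclusions

For a long chain with a uniform prior and no detection, the regret of Bayes UCB-I follows from a first-passage bound, a bound on the Beta density, and a count of misses. The argument proves the rates of [1] and, for $sn\ge1$, shows that the algorithm at depth $\lceil\sqrt{sn}\,\rceil$ has loss within a constant factor of the perfect attacker's. With detection, a single drift calculation gives the critical value for blind attackers.

We have not optimized the constants. We have also not treated the side cases sketched in [1]: short chains, routers, and non-uniform priors.

# List of References

[1] D. Kronzilber, "Multi-armed bandit models of network intrusion in the cyber domain," M.S. thesis, Naval Postgraduate School, Monterey, CA, 2017.

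[2] E. Kaufmann, O. Cappé, and A. Garivier, "On Bayesian upper confidence bounds for bandit problems," in *Artificial Intelligence and Statistics*, 2012, pp. 592–600.

[3] D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp, "Bandit problems with infinitely many arms," *Annals of Statistics*, vol. 25, no. 5, pp. 2103–2116, 1997.

[4] T. Bonald and A. Proutière, "Two-target algorithms for infinite-armed bandits with Bernoulli rewards," in *Advances in Neural Information Processing Systems*, 2013.

[5] H. P. Chan and S. Hu, "Infinite arms bandit: Optimality via confidence bounds," arXiv:1805.11793, 2018.

[6] Y. Wang, J.-Y. Audibert, and R. Munos, "Algorithms for infinitely many-armed bandits," in *Advances in Neural Information Processing Systems 21*, 2008, pp. 1729–1736.

[7] M. Bayati, N. Hamidi, R. Johari, and K. Khosravi, "The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms," arXiv:2002.10121, 2020.

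[8] W. Overman and M. Bayati, "Annealed softmax greedy in many-armed Bayesian bandits," arXiv:2605.31034, 2026.

[9] D. Russo and B. Van Roy, "Learning to optimize via posterior sampling," *Mathematics of Operations Research*, vol. 39, no. 4, pp. 1221–1243, 2014.

[10] J. Ville, *Étude critique de la notion de collectif*. Paris: Gauthier-Villars, 1939.

[11] I. Osband, "Delightful exploration," arXiv:2605.13287, 2026.

[12] J. Huang, "Bandit models of cyber intrusion," presented at the INFORMS Annual Meeting, Seattle, WA, 2019.
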